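# Sharp Growth Functions and Generalization Rates for Missingness-pattern-adaptive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A classifier for incomplete data can adapt its weights to the missingness pattern through a low-rank dictionary. Gong et al. justified this model by bounding its growth function, and hence its generalization error, in terms of the number of parameters. That bound ignores the observed data and has no matching lower bound. In this paper, we replace it by two-sided results based on the rank of the Jacobian of the scores. For dictionaries of rank at least two, we determine the logarithm of the number of labelings of every data set within universal constant factors. With at least six feature groups, we also find the exact exponent of the growth function. We then determine the Rademacher complexity and the minimax excess risk of the model for every input distribution and every sample size, again within universal constants. No margin or missingness mechanism is assumed. For continuous features, the rate depends only on the distribution of the patterns.

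**Index Terms**—Missingness patterns, low-rank learning, growth function, sign patterns, minimax risk.

## 1 Introduction

Medical records, sensor networks and surveys all produce data with absent entries, and the best decision rule for an instance usually depends on which entries are present. A single rule cannot express this dependence, while separate rules cannot be trained for rare patterns. Gong et al. [1] proposed to generate the weights of all patterns from one dictionary of rank at most $k$. For $d$ features and $d'$ missingness indicators, their Theorem 4.2 bounds the growth function of the resulting class $\mathcal F$ by

$$\Pi_{\mathcal F}(n)\le 2(4en/l)^l,\qquad l=k(d+2d')\le n. \tag{1}$$

Their Corollary 4.2.1 deduces a generalization gap of order $\sqrt{l\log(en/l)/n}$. Standard chaining [2] improves this to $\sqrt{kd/n}$.

These guarantees charge for every parameter, whether or not the data can probe it. They give the same answer when half of the entries are missing and when almost all instances are complete. We measure instead how quickly the Jacobian of the scores gains rank as samples are added. Our contributions are the following.

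- **Every data set.** Let $k\ge2$, and let $\bar r(t)$ be the average Jacobian rank of $t$ samples of a data set, after duplicates are removed. The logarithm of the number of labelings lies between $\frac14$ and $6$ times $\sum_t\bar r(t)/t$ (Theorem 4.3).
- **The exact exponent.** For $2\le k\le d'$ and $d'\ge6$, we prove $(n/l_*)^{l_*}\le\Pi_{\mathcal F}(n)\le5(4en/l_*)^{l_*}$ for all $n\ge l_*$, where $l_*=\min\{k(d+d'+1-k),dd'\}-1$ (Theorem 4.4). When $d'=d$, this exponent is less than two thirds of the one in (1).
- **Every distribution.** Let $\rho(t)$ be the expected Jacobian rank of $t$ random samples. The Rademacher complexity and the minimax excess risk both have order $n^{-1/2}\sum_{t\le n}\rho(t)t^{-3/2}$ (Theorem 5.1). The rate can be estimated from unlabeled data, and it can be smaller than the chaining bound by a factor of order $\sqrt k$.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the growth function and the generalization error. Section 6 evaluates the rate for pattern distributions, and Section 7 concludes.

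## 2 Related Work

Two lines of work are relevant: guarantees for incomplete data, and capacity bounds for low-rank models.

### 2.1 Learning with Incomplete Data

Rostamizadeh et al. [3] studied weights that depend linearly on the missingness indicator. Ayme et al. [4] obtained nearly minimax rates for regression with an unrelated linear predictor on each pattern, in terms of a complexity of the pattern distribution. Reyero Lobo et al. [5] used that complexity for linear discriminant analysis. The formula in Section 6 is its counterpart for classifiers coupled by a rank constraint.

### 2.2 Capacity of Low-rank Models

Warren's theorem [6] underlies the bounds for low-rank matrices in [7], for tensor networks in [8], and for halfspaces with a shared representation in [9]. The last two works also give VC lower bounds, which are tight up to constants for matrices. These results concern worst-case inputs. Basu and Parida [10] count sign conditions on a variety independently of the ambient dimension, but their general bound contains the degree of the variety raised to its dimension. Sabato et al. [11] give distribution-specific bounds for large-margin learning, with lower bounds for a family of sub-Gaussian distributions.

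Several of our tools come from earlier work. Jacobian ranks at a random point were used for matrix completion in [12]. Counting cells through perturbed intersections follows [6], [13], and the deletion recursion for hyperplane arrangements is classical [14]. The layers in Lemma 3.1 are a version of the principal partition [15]. Combining dense subspaces with Forster's transform [16] follows [17], and the change of measure in Lemma 5.3 follows [18].

## 3 Missingness-Pattern Adaptive Model

Table 1 lists the main symbols. Logarithms are natural, and $\asymp$ means equality up to universal constant factors.

TABLE 1: Main symbols.

| Symbol | Meaning |
|---|---|
| $z=(\mathbf x^o,\mathbf m)$; $\mu$ | observed input; its distribution |
| $P_z(\theta)$ | score of $z$ under $\theta=(U,V)$ |
| $N(S)$ | number of labelings of a data set $S$ by $\mathcal F$ |
| $r(S)$ | Jacobian rank of $S$ |
| $\bar r_S(t)$ | average rank of the $t$-element subsets of $S$ |
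| $\rho(t)$ | expected rank of $t$ independent draws from $\mu$ |

### 3.1 Linear Model

The $d$ features form $d'$ nonempty groups, and feature $j$ belongs to group $g(j)$. Entrywise missingness is the case $d'=d$. The pattern $\mathbf m\in\{0,1\}^{d'}$ marks the observed groups, and $\mathbf x^o\in\mathbb R^d$ is the feature vector with zeros in the missing positions. Put $\bar{\mathbf m}=(\mathbf m;\mathbf 1-\mathbf m)$. The class of [1] is

$$\mathcal F=\{z\mapsto\operatorname{sign}(\mathbf x^{o\top}H\bar{\mathbf m}) : H\in\mathbb R^{d\times2d'},\ \operatorname{rank}H\le k\},$$

with $\operatorname{sign}(0)=1$. Its growth function is $\Pi_{\mathcal F}(n)=\max_{|S|=n}N(S)$.

We can write $H\bar{\mathbf m}=\mathbf b+B\mathbf m$, where $[\mathbf b,B]$ ranges over all $d\times(d'+1)$ matrices of rank at most $k$. Let $G\in\{0,1\}^{d\times d'}$ be the incidence matrix of features and groups. Since $x^o_jm_{g(j)}=x^o_j$, the score equals

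$$\mathbf x^{o\top}C\mathbf m,\qquad C=B+\operatorname{diag}(\mathbf b)G. \tag{2}$$

Every $C$ is already attained at $k=d'$, so we assume $1\le k\le d'$.

### 3.2 The Rank of a Data Set

Factor $H=U^\top V$ with $U\in\mathbb R^{k\times d}$ and $V\in\mathbb R^{k\times2d'}$. The score is the quadratic polynomial $P_z(\theta)=(U\mathbf x^o)^\top V\bar{\mathbf m}$ in $\theta=(U,V)\in\mathbb R^l$. For a finite list $S$ of inputs, define

$$r(S)=\max_\theta\ \operatorname{rank}\{\nabla P_z(\theta):z\in S\}.$$

A subset $I$ is *independent* if $r(I)=|I|$. We write $\iota(S)$ for the number of independent subsets of $S$.

Call $\theta_0=(U_0,V_0)$ *generic for $S$* if it attains the maximum for every subset of $S$. Minors are polynomials in $\theta$, so all points outside a proper algebraic set are generic. The gradient $\phi(z)=\nabla P_z(\theta_0)$ has two blocks,

$$\phi^U(z)=V_0\bar{\mathbf m}\,\mathbf x^{o\top},\qquad \phi^V(z)=U_0\mathbf x^o\,\bar{\mathbf m}^\top. \tag{3}$$

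We have $P_z(U,V_0)=\langle U,\phi^U(z)\rangle$ and $P_z(U_0,V)=\langle V,\phi^V(z)\rangle$. Thus $\mathcal F$ contains every homogeneous halfspace in either block.

The following decomposition will be applied to both empirical and population distributions.

**Lemma 3.1.** Let $\phi$ be a random vector, and let $\rho_\phi(t)$ be the expected rank of $t$ independent copies. There are subspaces $\{0\}=L_0\subset\dots\subset L_J$ with $\Pr(\phi\in L_J)=1$ such that the numbers

$$r_j=\dim L_j-\dim L_{j-1},\qquad p_j=\Pr(\phi\in L_j\setminus L_{j-1})>0,\qquad t_j=r_j/p_j$$

satisfy $1\le t_1\le\dots\le t_J$ and

$$\Pr(\phi\in L\setminus L_{j-1})\le\frac{\dim L-\dim L_{j-1}}{t_j}\quad\text{for all subspaces }L\supseteq L_{j-1}. \tag{4}$$

Moreover, with $\gamma(t)=\sum_jp_j\min(t,t_j)$,

$$\frac{\gamma(t)}2\le\sum_jr_j\big[1-(1-1/t_j)^t\big]\le\rho_\phi(t)\le\gamma(t). \tag{5}$$

*Proof:* While $\Pr(\phi\in L_{j-1})<1$, choose $L_j\supsetneq L_{j-1}$ to maximize the added probability per added dimension. A maximizer exists because $L\mapsto\Pr(\phi\in L)$ is upper semicontinuous on each compact Grassmannian. This gives (4). Taking $L=L_{j+1}$ in (4) gives $t_j\le t_{j+1}$. We call $L_j\setminus L_{j-1}$ *layer $j$*.

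If $i$ is the number of indices with $t_j\le t$, then

$$\gamma(t)=\dim L_i+t\Pr(\phi\notin L_i), \tag{6}$$

which is at least $\rho_\phi(t)$.

Next consider the draws in layer $j$, modulo $L_{j-1}$. If their current rank is $R$, then by (4) the next draw raises it with probability at least $(r_j-R)/t_j$. Their expected rank after $t$ draws is therefore at least $r_j[1-(1-1/t_j)^t]$. The rank of all draws is at least the sum of these ranks. The first inequality in (5) follows from $1-e^{-u}\ge\frac12\min(1,u)$. □

## 4 Growth Function Analysis

We use two classical bounds.

**Lemma 4.1.** (a) [19, Lemma 17] If $n\ge s\ge1$, then $n$ real polynomials of degree at most two in $s$ variables produce at most $2(4en/s)^s$ sign vectors.

(b) [20] The common zero set in $\mathbb R^s$ of any finite family of polynomials of degree at most two has at most $2\cdot3^{s-1}$ connected components.

### 4.1 Labelings of an Arbitrary Data Set

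We first replace the number of parameters by the rank $r$. Restricting $\theta$ to a real affine subspace of dimension $r$ can lose labelings. A complex subspace of that dimension retains them.

**Lemma 4.2.** Every data set satisfies $N(S)\le18^{r(S)}\iota(S)$. The VC dimension of $\mathcal F$ on $S$ is at most $9r(S)$.

*Proof:* Let $P=(P_1,\dots,P_n)$ be the scores and $r=r(S)$. If $r=0$, all scores vanish, so assume $r\ge1$. We use two standard facts about a complex polynomial map. The Zariski closure of its image is irreducible, with dimension equal to the generic Jacobian rank. The image contains a nonempty Zariski-open subset of that closure.

Choose one parameter for each labeling. For all sufficiently small $\varepsilon_1,\dots,\varepsilon_n>0$, these parameters realize the same labelings with the numbers $P_i+\varepsilon_i$, none of which is zero. If $I$ is dependent, then $P_I(\mathbb C^l)$ lies in a proper algebraic subset of $\mathbb C^I$. We can therefore choose $\varepsilon$ so that the equations $P_i+\varepsilon_i=0$, $i\in I$, have no complex solution for any dependent $I$.

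Take an affine map $\theta:\mathbb C^r\to\mathbb C^l$ such that $P\circ\theta$ has generic rank $r$. The images of $P\circ\theta$ and $P$ then have the same closure. Hence the real parameters $\theta'$ with $P(\theta')\in P(\theta(\mathbb C^r))$ are dense in $\mathbb R^l$. It follows that every labeling is a strict sign vector of the real quadratics $Q_i(\zeta)=\operatorname{Re}P_i(\theta(\zeta))+\varepsilon_i$ on

$$Z=\{\zeta\in\mathbb C^r\cong\mathbb R^{2r}:\operatorname{Im}P_i(\theta(\zeta))=0\text{ for all }i\}.$$

Fix a labeling $\sigma$. Among the points of $Z$ with $\sigma_iQ_i\ge0$ for all $i$, choose one whose set $I$ of vanishing $Q_i$ is maximal. By the choice of $\varepsilon$, the set $I$ is independent. Let $K$ be the component of $Z\cap\{Q_i=0,\ i\in I\}$ containing this point.

The subset of $K$ on which $\sigma_iQ_i>0$ for all $i\notin I$ is nonempty and open in $K$. It is closed by the maximality of $I$, so it equals $K$. Thus $I$, $K$ and $(\sigma_i)_{i\in I}$ determine $\sigma$. Lemma 4.1(b) gives

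$$N(S)\le\iota(S)\cdot2\cdot3^{2r-1}\cdot2^r\le18^r\iota(S).$$

If $9r$ samples were shattered, we would have $512^r\le18^r\sum_{i\le r}\binom{9r}i\le(162e)^r$, which is false. □

Call two inputs *duplicates* if they have the same pattern and proportional observed features. Let $S^*$ be obtained from $S$ by deleting the inputs with $\mathbf x^o=0$ and then keeping one input from each class of duplicates. Define

$$\Lambda(S)=\sum_{t=1}^{|S^*|}\frac{\bar r_{S^*}(t)}t.$$

**Theorem 4.3.** For $k\ge2$, every data set $S$ satisfies

$$\tfrac14\Lambda(S)\le\log N(S)\le\Lambda(S)+5r(S)\le6\Lambda(S).$$

The last two inequalities also hold for $k=1$.

*Proof:* Put $n=|S^*|$ and $r=r(S)=r(S^*)$, and assume $n\ge1$. Fix $\theta_0$ generic for $S^*$. A random $t$-subset contains on average $tr/n$ elements of a fixed independent set of size $r$. Hence $\Lambda(S)\ge r$, which is the last inequality.

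*Upper bound.* A labeling of $S$ is determined by the labels of the inputs $(\pm\mathbf x^o,\mathbf m)$ with $(\mathbf x^o,\mathbf m)\in S^*$. These inputs have at most $2^r\iota(S^*)$ independent subsets. Lemma 4.2 gives $N(S)\le36^r\iota(S^*)$.

Apply Lemma 3.1 to $\phi(z)$ with $z$ uniform on $S^*$. Letting $t\to\infty$ in (5) shows that $\sum_jr_j=r$. Put $\lambda_j=n/t_j$, so that layer $j$ contains $\lambda_jr_j$ samples. The $\lambda_j$ are nonincreasing. They are at least $1$, by (4) applied to the span of $L_{j-1}$ and one sample of layer $j$.

Suppose an independent set has $i_j$ elements in layer $j$. Then $i_1+\dots+i_j\le r_1+\dots+r_j$ for each $j$, and summation by parts gives $\prod_j\lambda_j^{i_j}\le\prod_j\lambda_j^{r_j}$. Summing the weight $\prod_j\lambda_j^{r_j-i_j}$ over all subsets of $S^*$, we obtain

$$\iota(S^*)\le\prod_j\lambda_j^{r_j}(1+1/\lambda_j)^{\lambda_jr_j}\le e^r\prod_j\lambda_j^{r_j}.$$

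A sample of $t\le n$ draws with replacement can be completed to a uniform $t$-subset, so $\bar r_{S^*}(t)\ge\rho_\phi(t)$. Since $\sum_{t\ge1}(1-1/t_j)^t/t=\log t_j$, inequality (5) yields

$$\Lambda(S)\ge\sum_jr_j(\log n-\log t_j)=\sum_jr_j\log\lambda_j.$$

Therefore $\log N(S)\le\Lambda(S)+r\log(36e)\le\Lambda(S)+5r$.

*Lower bound.* Because $k\ge2$, we can also require that $U_0$ and $V_0$ send the finitely many vectors $\mathbf x^o$ and $\bar{\mathbf m}$ to nonzero vectors, and nonproportional pairs to nonproportional pairs. Let $\psi$ be either block in (3). The vectors $\psi(z)$, $z\in S^*$, are then nonzero and pairwise nonproportional, so they define distinct hyperplanes.

For $T\subseteq S^*$, let $c(T)$ be the number of regions cut out by these hyperplanes, and let $r_\psi(T)$ be the rank of their normals. Each region has at least $r_\psi(T)$ facets, because its facet normals span all the normals. Each facet belongs to two regions, and the hyperplane of $z$ carries $c(T)-c(T\setminus z)$ facets. Hence

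$$\sum_{z\in T}\log\frac{c(T)}{c(T\setminus z)}\ge\sum_{z\in T}\frac{c(T)-c(T\setminus z)}{c(T)}\ge\frac{r_\psi(T)}2.$$

Divide by $t=|T|$, average over the $t$-subsets, and sum over $t$. The left side telescopes, giving

$$\log N(S)\ge\log c(S^*)\ge\sum_{t=1}^n\frac{\mathbb E_{|T|=t}\,r_\psi(T)}{2t}.$$

The ranks of the two blocks sum to at least $r(T)$. Averaging their two inequalities finishes the proof. □

### 4.2 The Exact Exponent

**Theorem 4.4.** Let $2\le k\le d'$ and $d'\ge6$. Put $D=\min\{k(d+d'+1-k),dd'\}$ and $l_*=D-1$. For every $n\ge l_*$,

$$(n/l_*)^{l_*}\le\Pi_{\mathcal F}(n)\le5(4en/l_*)^{l_*}.$$

*Proof:* For the upper bound, choose one matrix $[\mathbf b,B]$ for each labeling, and a $k$-dimensional space containing its columns. In a suitable basis of $\mathbb R^d$, all these finitely many spaces project isomorphically onto the first $k$ coordinates. In that basis each chosen matrix has the form $\binom{I_k}{A}W$, with $k(d+d'+1-k)$ free entries. If $dd'$ is smaller, use the parameters $W=C$ from (2) instead.

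Choose a linear functional that is nonzero on all the nonzero matrices $W$. Positive rescaling makes its value $\pm1$. This leaves the zero classifier and two families of degree at most two in $l_*$ variables. Lemma 4.1(a) gives the upper bound.

For the lower bound, write

$$C=XY+\operatorname{diag}(X\beta)G,\qquad X\in\mathbb R^{d\times k},\ Y\in\mathbb R^{k\times d'},\ \beta\in\mathbb R^k.$$

*Step 1: the differential of this map generically has rank at least $D$.* It suffices to find one such point. For $k=d'$, take $Y=I$ and $\beta=0$.

For $k<d'$, put $s=d-k$. List the features group by group and color them cyclically with $s$ colors. A group has at most $d-d'+1\le s$ features, so features of one color lie in different groups. Let $\mathcal A\subset\mathbb R^d$ be spanned by the color indicators. For distinct reals $\tau_1,\dots,\tau_{d'}$, let $\mathcal B\subset\mathbb R^{d'}$ be spanned by the vectors $(\tau_a^i)_a$, $1\le i\le d'-k$. Take $\operatorname{im}X=\mathcal A^\perp$, $\ker Y=\mathcal B$ and $\beta=0$.

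Variations of $X$ and $Y$ span $(\mathcal A\otimes\mathcal B)^\perp$, which has dimension $k(d+d'-k)$. Variations of $\beta$ give $\operatorname{diag}(\mathbf b)G$ with $\mathbf b\in\mathcal A^\perp$. Such a matrix lies in the preceding space exactly when $\mathbf b$ is orthogonal to

$$\mathcal E=\mathcal A+\operatorname{span}\{\mathbf a\odot G\mathbf v:\mathbf a\in\mathcal A,\ \mathbf v\in\mathcal B\},$$

where $\odot$ is the entrywise product. So $\beta$ adds $\dim\mathcal E-s$ dimensions.

The space $\mathcal E$ consists of the vectors that, on each color class, are polynomials of degree at most $d'-k$ in $\tau_{g(j)}$. The class sizes differ by at most one, so $\dim\mathcal E=\min\{d,s(d'-k+1)\}$. The total rank is

$$k(d+d'-k)+\min\{k,(d-k)(d'-k)\}=D.$$

*Step 2: a generic $C$ is determined up to scale by its decision boundaries.* For a matrix $E$, write $c_j=(C\mathbf m)_j$ and $\tilde c_j=(E\mathbf m)_j$. Suppose that

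$$\tilde c_ic_j-\tilde c_jc_i=0\quad\text{whenever }\mathbf m\text{ observes }i\text{ and }j. \tag{7}$$

We show that $E\in\mathbb RC$. Fix $i\ne j$. The patterns observing both form a cube of dimension $q\ge d'-2\ge4$. Give it coordinates $\xi_1,\dots,\xi_q\in\{\pm1\}$, and put $\xi_0=1$. Let $v_a,w_a\in\mathbb R^2$ be the coefficients of $\xi_a$ in $(\tilde c_i,\tilde c_j)$ and in $(c_j,-c_i)$.

On this cube, $c_i$ and $c_j$ are two coordinates of $X(\beta+Y\mathbf m)$. As $k\ge2$, the vectors $w_0,\dots,w_q$ are generically pairwise linearly independent. Generically, all coordinates of $C\mathbf 1$ are nonzero as well.

Put $M_{ab}=\langle v_a,w_b\rangle+\langle v_b,w_a\rangle$. The functions $1$ and $\xi_a\xi_b$, $a<b$, are linearly independent on the cube, so (7) makes $M$ diagonal. For each $a$, choose two disjoint pairs of other indices. They give linear relations $\eta,\eta'$ among the $w_b$ with $\eta_a=\eta'_a=1$, whose supports meet only at $a$. Then $M_{aa}=\eta^\top M\eta'=0$.

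Thus (7) is an identity of quadratic forms in $\xi_0,\dots,\xi_q$. The linear forms $c_i,c_j$ are not proportional, so unique factorization gives $(\tilde c_i,\tilde c_j)=\lambda_{ij}(c_i,c_j)$ on the cube. Evaluation at $\mathbf m=\mathbf 1$ shows that all $\lambda_{ij}$ equal one number $\lambda$. Row $i$ of $E-\lambda C$ now annihilates $\mathbf 1$ and every $\mathbf 1-\mathbf e_a$ with $a\ne g(i)$. These vectors span $\mathbb R^{d'}$, so $E=\lambda C$.

*Step 3: a grid of labelings.* Fix a parameter satisfying Steps 1 and 2. The left sides of (7) are functionals $E\mapsto\mathbf x^\top E\mathbf m$, with $\mathbf x=c_j\mathbf e_i-c_i\mathbf e_j$ supported on observed features. Their common kernel is $\mathbb RC$. Hence $l_*$ of them, given by pairs $(\mathbf x_u,\mathbf m_u)$, are linearly independent on the image of the differential.

Since $\mathbf x_u\ne0$, there is a vector $\mathbf x_u'$ supported on observed features with $\mathbf x_u'^\top C\mathbf m_u=1$. For nearby parameters, with matrix $C'$, consider the $l_*$ ratios

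$$\frac{\mathbf x_u^\top C'\mathbf m_u}{\mathbf x_u'^\top C'\mathbf m_u}.$$

They vanish at the chosen parameter and have independent differentials there. They therefore take all values in some cube $(-\epsilon,\epsilon)^{l_*}$ while the denominators stay positive.

The input $(\mathbf x_u-\tau\mathbf x_u',\mathbf m_u)$ tests whether ratio $u$ is at least $\tau$. Taking $\lfloor n/l_*\rfloor$ distinct thresholds in $(-\epsilon,\epsilon)$ for each $u$ gives at least $(\lfloor n/l_*\rfloor+1)^{l_*}$ labelings. □

By (2), every data set has $r(S)\le D$, so $\Lambda(S)\le D(1+\log|S|)$. Letting $n$ and then $D$ grow in Theorem 4.4 shows that the coefficient $1$ in the bound $\Lambda(S)+5r(S)$ cannot be replaced by a smaller universal constant.

## 5 Generalization Error Bound Analysis

Let the training set consist of $n$ independent draws from a distribution $\mathcal D$ of $(z,y)$, with $y\in\{\pm1\}$ and input marginal $\mu$. Write $R$ and $\widehat R$ for the population and empirical error rates. With independent uniform signs $\sigma_i$, define

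$$\Delta_n(\mathcal D)=\mathbb E\sup_{f\in\mathcal F}\big(R(f)-\widehat R(f)\big),\qquad \mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(z_i).$$

The minimax excess risk is

$$\mathcal M_n(\mu)=\inf_{\hat g}\ \sup_{\mathcal D\text{ with marginal }\mu}\Big(\mathbb ER(\hat g)-\inf_{f\in\mathcal F}R(f)\Big).$$

The learner $\hat g$ may know $\mu$, use randomness, and return a classifier outside $\mathcal F$. Our rate is

$$\Psi_n(\mu)=\frac1{\sqrt n}\sum_{t=1}^n\frac{\rho(t)}{t^{3/2}}.$$

**Theorem 5.1.** There is a universal constant $K$ such that, for all $d,d',k,n$ and every $\mu$,

$$\frac{\Psi_n(\mu)}{800}\le\mathcal M_n(\mu)\le\mathfrak R_n(\mathcal F)\le K\Psi_n(\mu).$$

Empirical risk minimization attains this rate. Moreover, every $\mathcal D$ with marginal $\mu$ satisfies

$$\frac{\Psi_n(\mu)}{3200}-\frac1{4\sqrt n}\le\Delta_n(\mathcal D)\le K\Psi_n(\mu).$$

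Some term of order $n^{-1/2}$ is needed in the last lower bound, since $\Delta_n=0$ when $\mathcal D$ is a point mass. We first restate the known tools used in the proof.

**Lemma 5.2.** (a) [2] A set of vectors $a\in\{\pm1\}^s$ with VC dimension at most $v$ satisfies $\mathbb E\max_a\sum_i\sigma_ia_i\le K_0\sqrt{vs}$, where $K_0$ is universal.

(b) [21, Ch. 4] Let $\mathbb P_n$ be the empirical measure of $n$ draws from $\mathbb P$. A class $\mathcal G$ of functions bounded by $1$ in absolute value satisfies

$$\mathbb E\sup_{g\in\mathcal G}(\mathbb P_n-\mathbb P)g\le2\mathfrak R_n(\mathcal G),\qquad \mathbb E\sup_{g\in\mathcal G}|(\mathbb P_n-\mathbb P)g|\ge\tfrac12\big(\mathfrak R_n(\mathcal G)-n^{-1/2}\big).$$

(c) [2] A centered $L$-Lipschitz function $Y$ of a standard Gaussian vector has $\log\mathbb Ee^{\lambda Y}\le\lambda^2L^2/2$. For any bounded $Y$ and laws $Q,Q_0$, we have $\lambda\mathbb E_QY\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^{\lambda Y}$.

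(d) [22] Suppose a random unit vector $v\in\mathbb R^r$ has $\Pr(v\in L)<\dim L/r$ for every nonzero proper subspace $L$. Then for some invertible $A$, the vector $u=Av/\|Av\|$ satisfies $\mathbb Euu^\top=I/r$.

For a random vector $\phi$ with the layers of Lemma 3.1, put

$$B_n(\phi)=\sum_jp_j\min\{1,\sqrt{t_j/n}\},\qquad \Psi_n(\phi)=\frac1{\sqrt n}\sum_{t=1}^n\frac{\rho_\phi(t)}{t^{3/2}}.$$

For real $s\ge1$ and $a=\min(s,n)$,

$$\sqrt{a/2}\le\sum_{t=1}^n\min(s,t)\,t^{-3/2}\le5\sqrt a. \tag{8}$$

Indeed, the terms with $t\le a$ sum to between $\sqrt{\lfloor a\rfloor}$ and $2\sqrt a$, and the others sum to at most $3\sqrt a$. Combining (5) and (8) gives

$$B_n(\phi)/3\le\Psi_n(\phi)\le5B_n(\phi). \tag{9}$$

The next lemma will be applied to one of the blocks in (3).

**Lemma 5.3.** Let $\psi(z)$ take values in a Euclidean space, let $W$ be dense in that space, and put $f_v=\operatorname{sign}\langle v,\psi\rangle$. For every learner, some $\mathcal D$ with marginal $\mu$ satisfies

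$$\mathbb ER(\hat g)-\inf_{v\in W}R(f_v)\ge B_n(\psi)/80.$$

*Proof:* Take the layers of $\psi$. Let $\mu_j$ be the law of $z$ conditional on layer $j$, and let $\pi_j$ be the orthogonal projection onto $E_j=L_j\cap L_{j-1}^\perp$. By (4), $\mu_j(\pi_j\psi\in L)\le\dim L/r_j$ for every subspace $L\subseteq E_j$.

Mix the law of the direction of $\pi_j\psi$ equally with the uniform law on the sphere of $E_j$. Lemma 5.2(d) applies to the mixture. It gives an invertible $A_j$ such that

$$u_j=\frac{A_j\pi_j\psi}{\|A_j\pi_j\psi\|}\quad\text{satisfies}\quad\mathbb E_{\mu_j}u_ju_j^\top\preceq\frac2{r_j}I. \tag{10}$$

Draw independent standard Gaussian vectors $w_j\in E_j$. On layer $j$, define $f^*=\operatorname{sign}\langle w_j,u_j\rangle$ and generate labels with

$$\mathbb E[y\mid z]=h_jf^*(z),\qquad h_j=\tfrac1{20}\min\{1,\sqrt{t_j/n}\}.$$

Use fair labels where $\psi=0$.

Put $v_s=\sum_js^jA_j^\top w_j$. On layer $j$ we have $\pi_i\psi=0$ for $i>j$. So for almost every $w$ and almost every $z$ with $\psi(z)\ne0$, we have $f^*(z)\langle v_s,\psi(z)\rangle>0$ for all large $s$. By dominated convergence and the density of $W$, $\inf_{v\in W}R(f_v)$ is the Bayes risk. The excess risk of $\hat g$ is therefore

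$$\tfrac12\sum_jp_jh_j\big(1-\mathbb E_{\mu_j}[\hat gf^*]\big). \tag{11}$$

Fix $j$. Let $Q$ be the joint law of $w$, the training set and the learner's randomness. Define $Q_0$ in the same way, but with fair labels on layer $j$. Then $\mathrm{KL}(Q\|Q_0)\le np_jh_j^2\le r_j/400$, and $w_j$ is independent of $\hat g$ under $Q_0$.

Let $\chi$ be truncation to $[-1,1]$, and put $Y=\mathbb E_{\mu_j}[\hat g\,\chi(\langle w_j,u_j\rangle)]$. For fixed $\hat g$, this is an odd function of $w_j$, and it is $\sqrt{2/r_j}$-Lipschitz by (10). Lemma 5.2(c) with $\lambda=r_j/20$ gives

$$\mathbb E_QY\le\frac{r_j/400+\lambda^2/r_j}\lambda=\frac1{10}.$$

A standard normal variable $\xi$ has $\mathbb E|\operatorname{sign}\xi-\chi(\xi)|\le1/\sqrt{2\pi}<2/5$. Hence $\mathbb E_Q\mathbb E_{\mu_j}[\hat gf^*]\le1/2$. The average of (11) is thus at least $\frac14\sum_jp_jh_j=B_n(\psi)/80$, and some $w$ attains this bound. □

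*Proof of Theorem 5.1:* By Fubini's theorem, we can fix one $\theta_0$ that is generic for almost every sample. Its gradient map $\phi$ has $\rho_\phi=\rho$.

*Upper bounds.* We have $R(f)-\widehat R(f)=\frac12(\mathbb P_n-\mathbb P)(yf)$. Lemma 5.2(b) gives $\Delta_n\le\mathfrak R_n(\mathcal F)$. The expected excess risk of an empirical risk minimizer is at most $\Delta_n$. It remains to bound $\mathfrak R_n(\mathcal F)$.

Take the layers of $\phi$. Almost surely, samples with $\phi=0$ have identically zero scores, so they contribute nothing in expectation. The layers with $t_j>n$ contribute at most their total probability.

Group the other layers into blocks according to $4^a\le t_j<4^{a+1}$, $a\ge0$. Let $q_a$ be the probability of block $a$, and put $s_a=2^aq_a$. The gradients in block $a$ lie in a subspace of dimension at most $4\sum_{b\le a}4^bq_b$. By Lemma 4.2, the VC dimension of $\mathcal F$ on the samples in this block is at most $36\sum_{b\le a}4^bq_b$. Lemma 5.2(a) and Jensen's inequality bound the contribution of the block by

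$$\frac{6K_0}{\sqrt n}\Big(s_a\sum_{b\le a}2^{b-a}s_b\Big)^{1/2}\le\frac{3K_0}{\sqrt n}\Big(s_a+\sum_{b\le a}2^{b-a}s_b\Big).$$

The sum over $a$ is at most $9K_0n^{-1/2}\sum_as_a$, and $\sum_as_a\le\sum_{t_j\le n}p_j\sqrt{t_j}$. Thus $\mathfrak R_n(\mathcal F)\le\max(1,9K_0)B_n(\phi)$, and (9) applies.

*Minimax lower bound.* Since $\rho_\phi\le\rho_{\phi^U}+\rho_{\phi^V}$, one block $\psi$ has $\Psi_n(\psi)\ge\Psi_n(\mu)/2$. By (9), $B_n(\psi)\ge\Psi_n(\mu)/10$. All the classifiers $f_v$ belong to $\mathcal F$, so Lemma 5.3 gives $\mathcal M_n(\mu)\ge\Psi_n(\mu)/800$.

*Lower bound for each $\mathcal D$.* Almost every $v$ satisfies $\mu(\psi\ne0,\ \langle v,\psi\rangle=0)=0$. Choose a countable dense set $W=-W$ of such vectors, and let $\mathcal F_W=\{f_v:v\in W\}$. Apply Lemma 5.3 to empirical risk minimization over $\mathcal F_W$. Its expected excess risk is at most $\mathfrak R_n(\mathcal F_W)$, so $\mathfrak R_n(\mathcal F_W)\ge\Psi_n(\mu)/800$. This inequality involves only $\mu$.

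Now take any $\mathcal D$ with this marginal, and put $g_v=yf_v1_{\psi\ne0}$. Then $g_{-v}=-g_v$ almost surely, and $yf_v-g_v$ does not depend on $v$. Lemma 5.2(b) yields

$$\Delta_n(\mathcal D)\ge\tfrac12\mathbb E\sup_{v\in W}|(\mathbb P_n-\mathbb P)g_v|\ge\tfrac14\big(\mathfrak R_n(\mathcal F_W)-n^{-1/2}\big).\qquad\square$$

**Corollary 5.1.1.** Let $S$ be the training inputs and $\widehat\Psi_n=n^{-1/2}\sum_{t=1}^n\bar r_S(t)t^{-3/2}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$R(f)\le\widehat R(f)+K\widehat\Psi_n+(1+2K)\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof:* We have $\mathbb E\widehat\Psi_n=\Psi_n(\mu)$. Replacing one sample changes $\bar r_S(t)$ by at most $t/n$, and hence $\widehat\Psi_n$ by at most $2/n$. Apply McDiarmid's inequality to $\sup_f(R(f)-\widehat R(f))-K\widehat\Psi_n$, whose mean is nonpositive. □

By (8), $\widehat\Psi_n\le5\sqrt{l/n}$ on every data set. The corollary therefore contains, up to constants, both Corollary 4.2.1 of [1] and its improvement by chaining.

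**Computational Complexity.** Draw a Gaussian $\theta_0$ and order the samples at random. One Gaussian elimination on their gradients gives the ranks of all prefixes in $O(nl^2)$ exact arithmetic operations. These ranks are unbiased estimates of all the $\bar r_S(t)$, and no labels are needed.

## 6 Rates for Pattern Distributions

Let $p$ be the distribution of $\mathbf m$. For a set $A$ of patterns, let $D(A)$ be the largest rank of a data set whose patterns lie in $A$. Define

$$\kappa_p(t)=\min_A\{D(A)+t\,p(A^c)\}.$$

Call $\mu$ *continuous* if the observed features have a Lebesgue density conditional on each nonzero pattern of positive probability. These densities may vary arbitrarily with the pattern.

**Theorem 6.1.** Every $\mu$ satisfies $\rho(t)\le\kappa_p(t)$, and every continuous $\mu$ satisfies $\rho(t)\ge\kappa_p(t)/2$.

*Proof:* The samples with patterns in $A$ have rank at most $D(A)$, and each other sample adds at most one. This proves the first claim.

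For the second, choose $\theta_0$ generic for almost every sample and for one maximizing data set for each $A$. For fixed $\mathbf m$, the map $\phi$ is linear in the observed features. If $T_{\mathbf m}$ is its image, then

$$D(A)=\dim\sum_{\mathbf m\in A}T_{\mathbf m}. \tag{12}$$

Given a subspace $L$, let $A=\{\mathbf m:T_{\mathbf m}\subseteq L\}$. Continuity gives $\Pr(\phi\notin L)=p(A^c)$, and $D(A)\le\dim L$. By (6), $\gamma(t)\ge\kappa_p(t)$, and (5) finishes the proof. □

**Corollary 6.1.1.** Let $d'=d\ge3$, let $\mu$ be continuous, and let $p$ be invariant under permutations of the features. Let $\alpha_1$ be the probability that exactly $1$ or $d$ features are observed, and $\alpha_2$ the probability that between $2$ and $d-1$ are observed. Then

$$\Psi_n(\mu)\asymp\min\Big\{\alpha_1,\sqrt{\frac{\alpha_1d}n}\Big\}+\min\Big\{\alpha_2,\sqrt{\frac{\alpha_2kd}n}\Big\}.$$

*Proof:* By (12), the function minimized in $\kappa_p(t)$ is submodular, so its minimizers are closed under union. The largest minimizer is therefore invariant under permutations. It is a union of levels $A_s=\{\mathbf m:\sum_jm_j=s\}$.

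We have $D(A_0)=0$ and $D(A_1)=D(A_d)=d$, and always $D(A)\le3kd$. For $2\le s\le d-1$, the patterns in $A_s$ that observe feature $j$ span a space of dimension $d-1$. For generic $V_0$, their gradients $V_0\bar{\mathbf m}\mathbf e_j^\top$ span at least $\min(k,d-1)$ dimensions. Different $j$ use different columns, so $D(A_s)\ge kd/2$. Consequently

$$\kappa_p(t)\asymp\min(d,\alpha_1t)+\min(kd,\alpha_2t).$$

Theorem 6.1 and (8) give the result. □

For example, let $k\ge2$ and let entries be missing independently with probability $1/(kd)$. Then $\alpha_1\ge1/2$ and $\alpha_2\asymp1/k$. For $n\ge d$ the rate is $\sqrt{d/n}$, as for a single linear classifier on complete data.

In the same example, $\rho(n)\asymp kd$ once $n\ge k^2d$. Theorem 4.3 then shows that $\mathbb E\log N(S)$ is at least of order $kd$. Even the distribution-dependent entropy bound $\sqrt{\mathbb E\log N(S)/n}$ thus exceeds the true rate by a factor of order at least $\sqrt k$.

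## 7 Conclusion and Future Work

We sharpened the growth function bound and the generalization bound of [1] to two-sided statements. The Jacobian ranks of subsamples, weighted by $t^{-1}$, determine the order of the log-number of labelings on every data set. Weighted by $t^{-3/2}$, they determine the learning rate under every input distribution. We also identified the exact worst-case exponent for $k\ge2$ and $d'\ge6$.

The results concern the linear model, and the minimax rate is attained by minimizing the zero-one training error. We have not addressed the running time of that minimization or optimized the constants. Two-sided bounds for the neural network version of the model are left for future work.
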